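# The Detection Limit of Kernel Fisher Discriminant Tests under a Vanishing Error Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local power theory of the kernel Fisher discriminant (KFDA) test for regression models assumes a range condition, which fails when the error variance vanishes fast enough. This paper determines what the test can detect in that case. Let the error standard deviation be of order $\operatorname{dist}(x,Z)^a$, where $Z\subset[0,1]^p$ is an unknown set of dimension $q<p$ on which the deviation from the null is nonzero. Put $\kappa=(2a+q)/(2p)$. For regular designs and smooth symmetric error densities, the minimax detection rate is $n^{-\kappa}$ when $\kappa>1/2$. The studentized KFDA test of a known regression function improves on $n^{-1/2}$ only when $\kappa>3/4$, and its best worst-case rate is then $\max\{n^{-2a/(3p-2q)},n^{1/4-\kappa}\}$. The lower bound covers all kernels and regularization parameters that do not depend on the responses. It is proved for standardized errors bounded away from zero and, when $Z$ is a point, for Gaussian errors. Histogram kernels attain this bound, and a kernel reweighted by pilot residuals attains the minimax rate.

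**Keywords:** Specification Testing, KFDA, Heteroskedasticity, Minimax Lower Bound, Column Selection

**JEL Classification:** C12, C14, C52

## 1. Introduction

Observations with little noise are the most informative about a regression function. When the error variance tends to zero somewhere, as in power models of heteroskedasticity, they can reveal deviations far smaller than $n^{-1/2}$. A specification test can use them only if it finds them.

The KFDA test of Li & Song (n.d.), which adapts the two-sample test of Harchaoui et al. (2007), is a natural candidate. It divides the residual mean element by a covariance operator built from squared residuals, and so favors regions of low variance. Li and Song state local power results at the rate $n^{-1/2}$ for fixed regularization and $n^{-1/4}$ for vanishing regularization. Both results require the embedded deviation to lie in the range of the square root of the covariance operator. A remark after their Theorem 7 sets the opposite case aside. Related results, such as Guerre & Lavergne (2005) and Sang et al. (2026), bound the variance away from zero.

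We study the excluded case. The standard deviation vanishes to order $a$ on an unknown $q$-dimensional subset of $[0,1]^p$, the deviation is nonzero on that set, and $\kappa=(2a+q)/(2p)$. Power is computed for smooth symmetric error densities and in the worst case over the set. The upper bounds need evenly spread covariates. The findings are as follows.

**A limit for all kernels.** Suppose the null regression function is known. No kernel or regularization chosen without the responses lets the studentized KFDA test beat $n^{-1/2}$ when $\kappa\le3/4$. For larger $\kappa$, none beats $\max\{n^{-2a/(3p-2q)},n^{1/4-\kappa}\}$. This holds for every design if the standardized errors are bounded away from zero. For a single zero it also holds with Gaussian errors.

**The limit is attained.** Histogram kernels reach it. Moreover, for $\kappa>3/4$, a fixed and sufficiently smooth Sobolev kernel beats $n^{-1/2}$ by a power of $n$, with a normal critical value and vanishing regularization.

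**Reweighting does polynomially better.** For $\kappa>1/2$ the minimax rate over all tests is $n^{-\kappa}$. One test attains it without knowing $a$, $q$ or the set. Its level is controlled in finite samples for arbitrary variances, given a bound on the kurtosis. It also allows unknown linear parameters, provided the deviation can be distinguished from the model on the set.

Section 2 interprets the range condition and introduces the model. Section 3 rewrites the statistic as a quadratic form in signs. Section 4 gives the detection limits, and Section 5 constructs the reweighted test. Section 6 relates the results to earlier work, and Section 7 concludes. Proofs are in the appendices.

## 2. The Range Condition under a Vanishing Variance

### 2.1. Meaning of the Condition

Let $k$ be a bounded, integrally strictly positive definite kernel with reproducing kernel Hilbert space $\mathcal H$. For a bounded conditional standard deviation $\sigma$ and a bounded deviation $R$, put
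$$\Sigma=\mathbb E[\sigma^2(X)\,k(X,\cdot)\otimes k(X,\cdot)],\qquad \eta=\mathbb E[R(X)k(X,\cdot)].$$

We have $\Sigma=LL^*$, where $Lv=\mathbb E[\sigma(X)v(X)k(X,\cdot)]$ for $v\in L^2(P_X)$. Hence $\Sigma^{1/2}$ and $L$ have the same range (Douglas, 1966). Strict positive definiteness shows that $Lv=\eta$ exactly when $\sigma v=R$. With the convention $0/0=0$, used throughout,
$$\eta\in\mathcal R(\Sigma^{1/2})\iff \mathbb E[R^2(X)/\sigma^2(X)]<\infty .$$
The range condition therefore says that the unregularized Fisher ratio is finite.

### 2.2. The Model

From now on the design $x_1,\dots,x_n\in[0,1]^p$ is nonrandom, or is conditioned on. The residuals from the null regression function are
$$y_i=Y_i-\mathcal M_{\theta_0}(x_i)=m_i+\sigma_iu_i,\qquad m_i=\delta_nR(x_i),\tag{1}$$
where $\delta_n\ge0$ and $R$ is fixed, continuous and not identically zero.

Distances in $[0,1]^p$ use the maximum norm, and cubes are parallel to the axes. Let $\mathcal N(E,h)$ be the least number of cubes of side $h$ that cover $E$. We call $Z$ a *$q$-set with constant $A$* if
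$$\mathcal N(Z,h)\ge h^{-q}/A,\qquad \mathcal N(Z\cap B,h)\le A(t/h)^q$$
for all $0<h\le t\le1$ and all cubes $B$ of side $t$. Points, compact smooth surfaces and self-similar Cantor sets are examples. Write $r_i=\operatorname{dist}(x_i,Z)$, and fix $a>0$, $0\le q<p$ and $A\ge1$.

> **Assumption 1.** The set $Z=Z_n\subset[0,1]^p$ is a $q$-set with constant $A$, $|R|\ge1/A$ on $Z$, and $r_i^a/A\le\sigma_i\le Ar_i^a$.

> **Assumption 2.** The $u_i$ are i.i.d. with variance one and a symmetric, absolutely continuous density $f$ such that $\int(1+u^2)f'^2/f<\infty$.

> **Assumption 3.** For some $h_n=2^{-J_n}\to0$, each dyadic cube of side $h_n$ contains at least two design points, and between $nh_n^p/A$ and $Anh_n^p$ of them.

Assumption 2 implies that $f$ is bounded. Only the upper bounds use Assumption 3. We call the design *regular* if Assumption 3 holds with $h_n\asymp n^{-1/p}$, as it does for a grid. An i.i.d. design with density bounded above and away from zero satisfies it almost surely, for large $n$, with $h_n\asymp(\log n/n)^{1/p}$.

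Define
$$\kappa=\frac{2a+q}{2p},\qquad \Gamma(h)=\sum_{0\le l\le\log_2(1/h)}2^{l(2a+q-p)}\quad(0<h\le1).$$
Under Assumptions 1 and 3, $\#\{i:r_i\le t\}\asymp nt^{p-q}$ for $h_n\le t\le1$. Summing over dyadic $t$ gives
$$\sum_i(r_i+h)^{-2a}\asymp n\Gamma(h),\qquad h_n\le h\le1.\tag{2}$$
The same calculation for uniform $X$ shows that the range condition fails exactly when $\kappa\ge1/2$.

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $Z$. We write $\xi_n\gtrsim_p t_n$ if $\xi_n>0$ with probability tending to one and $t_n/\xi_n=O_p(1)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The coordinate projection on an index set $S$ is $1_S$.

## 3. The KFDA Statistic as a Quadratic Form in Signs

### 3.1. Matrix Form

Let $\hat\mu=n^{-1}\sum y_ik(x_i,\cdot)$ and $\hat\Sigma=n^{-1}\sum y_i^2k(x_i,\cdot)\otimes k(x_i,\cdot)$. The studentized statistic of Li and Song, their equation (17), is
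$$\hat T_n=\frac{n\|(\hat\Sigma+\gamma_nI)^{-1/2}\hat\mu\|_{\mathcal H}^2-d_1}{\sqrt2\,d_2},$$
where $d_1$ and $d_2$ are the trace and the Hilbert–Schmidt norm of $\hat\Sigma(\hat\Sigma+\gamma_nI)^{-1}$. Put
$$K=\Big(\frac{k(x_i,x_j)}{n\gamma_n}\Big)_{ij},\qquad D=\operatorname{diag}(D_i),\quad D_i=|y_i|,\qquad Q=DKD(DKD+I)^{-1}.$$
Let $e$ be the vector of signs of the $y_i$, a zero residual receiving an independent fair sign. The identity $G^*(GG^*+I)^{-1}G=G^*G(G^*G+I)^{-1}$ gives
$$\hat T_n=\frac{e^\top Qe-\operatorname{tr}Q}{\sqrt2\,\|Q\|_F}.\tag{3}$$

We take (3) as the definition for any positive semidefinite matrix $K$. This includes bandwidths chosen from the covariates and kernels from which the gradient of the model has been projected out.

### 3.2. The Conditional Signal

Given $D$, the signs are independent with means $\pi_i=\mathbb E(e_i\mid D_i)$. Define
$$\Delta=\frac{\pi^\top Q\pi}{\|Q\|_F},\qquad \Delta_0=\frac{\sum_iQ_{ii}\pi_i^2}{\|Q\|_F}\ge0 .$$
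The numerator of $\Delta$ is itself a Fisher ratio:
$$\pi^\top Q\pi=\sup_{\varphi\in\mathcal H}\frac{\big(\sum_i\pi_iD_i\varphi(x_i)\big)^2}{\sum_iD_i^2\varphi(x_i)^2+n\gamma_n\|\varphi\|_{\mathcal H}^2}.\tag{4}$$

**Lemma 1.** Given $D$, the statistic $\hat T_n$ has mean $(\Delta-\Delta_0)/\sqrt2$ and standard deviation at most $1+\sqrt{2\Delta}$. Under Assumption 2,
$$\mathbb E[\pi_iD_i]=m_i,\qquad \mathbb E[\pi_i^2D_i^2]\le Cm_i^2,\qquad \mathbb E\pi_i^2\le\frac{Cm_i^2}{\sigma_i^2+m_i^2}.$$

*Proof:* See Section A.1. □

An informal calculation suggests the rates. A kernel that resolves cubes of side $h$ collects a signal of order $n\delta_n^2\Gamma(h)$, while $\|Q\|_F$ is of order $h^{-p/2}$. Finer resolution thus helps only if $2a+q>3p/2$. The gain stops when the cubes contain one point or when $h^a$ falls below $\delta_n$.

The difficulty is to show that no other kernel does better, although $Q$ adapts to $Z$ through the residuals. Our proof constructs, for each kernel, a zero set near which no function with a small penalty can concentrate.

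## 4. Asymptotic Results

The two rates of interest are
$$\rho_n=\begin{cases}n^{-1/2},&\kappa<1/2,\\(n\log n)^{-1/2},&\kappa=1/2,\\n^{-\kappa},&\kappa>1/2,\end{cases}\qquad
\rho_n^F=\begin{cases}n^{-1/2},&\kappa\le3/4,\\ \max\{n^{-2a/(3p-2q)},\,n^{1/4-\kappa}\},&\kappa>3/4.\end{cases}$$

### 4.1. Arbitrary Kernels

**Theorem 1 (Detection Limit of KFDA).** Take any designs and any nonrandom positive semidefinite matrices $K=K_n$. Let $\sigma_i=r_i^a$ and $\delta_n=o(\rho_n^F)$.

(i) Suppose that Assumption 2 holds and $|u_i|\ge u_0>0$ almost surely. There are sets $Z_n$ satisfying Assumption 1, with $A$ depending only on $p$, $q$ and $R$, such that
$$\limsup_{n\to\infty}\mathbb P(\hat T_n>t)\le\frac1{1+t^2}\qquad\text{for every }t>0.\tag{5}$$

(ii) Suppose that $q=0$ and the $u_i$ are i.i.d. standard normal. Let $Z=\{z\}$, where $z$ is independent of the errors and uniform on a fixed cube in $[0,1]^p$. Then (5) holds for the probability averaged over $z$.

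*Proof:* See Section A.2. □

At the 5% normal critical value, the limiting power in (5) is at most $0.27$. The theorem does not require the test to have correct size, and it places no condition on $\gamma_n$ or on the eigenvalues of the kernel.

### 4.2. Histogram and Sobolev Kernels

The histogram kernel of width $h$ equals one if its two arguments lie in the same dyadic cube of side $h$, and zero otherwise.

**Theorem 2 (Attainment).** Suppose that Assumptions 1–3 hold and the design is regular.

(i) Let $\delta_n\to0$ and $\delta_n/\rho_n^F\to\infty$. There are histogram kernels and parameters $\gamma_n\to0$, chosen without knowledge of $Z$ or $R$, for which $\hat T_n\to\infty$ in probability.

(ii) Let $\mathcal H$ be the Sobolev space $H^s([0,1]^p)$ with integer $s>p$, and suppose that $\kappa>3/4+a/(4s)$. Take $\gamma_n=n^{-1/4}$. Then $\hat T_n\to\infty$ in probability for $\delta_n=n^{-1/2-\epsilon}$, whenever
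$$0<\epsilon<\frac{p\,\{\kappa-3/4-a/(4s)\}}{8(a+s)}.$$

For either choice of kernel and regularization, if the deviation in (1) is set to zero, then $\limsup_n\mathbb P(\hat T_n>t)\le1-\Phi(t)$ for all $t>0$, where $\Phi$ is the standard normal distribution function.

*Proof:* See Section A.3. □

*Remark.* The conclusions hold along every sequence $Z_n$, and hence uniformly under Assumption 1. Part (ii) shows that the threshold $3/4$ is sharp even among fixed kernels with slowly vanishing regularization.

### 4.3. Arbitrary Tests

**Theorem 3.** Suppose that Assumption 2 holds, $\sigma_i=r_i^a$ and $\delta_n=o(\rho_n)$. For any designs there are sets $Z_n$ satisfying Assumption 1, with $A$ depending only on $p$, $q$ and $R$, such that the laws of (1) with and without the deviation have total variation distance tending to zero.

*Proof:* See Section A.4. □

The next section attains $\rho_n$ on regular designs. Table 1 illustrates the gap between the two rates.

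*Table 1: Worst-case detection rates over $q$-sets*

| $p$ | $q$ | $a$ | $\kappa$ | Best test | Best KFDA test |
|---|---|---|---|---|---|
| 1 | 0 | 2/3 | 2/3 | $n^{-2/3}$ | $n^{-1/2}$ |
| 1 | 0 | 1 | 1 | $n^{-1}$ | $n^{-2/3}$ |
| 2 | 1 | 1 | 3/4 | $n^{-3/4}$ | $n^{-1/2}$ |
| 3 | 2 | 2 | 1 | $n^{-1}$ | $n^{-3/4}$ |

## 5. The Optimal Rate via a Reweighted Kernel

Theorem 1 suggests letting the kernel depend on the responses. In this section we also allow a composite null $\mathcal M_\theta(x)=g(x)^\top\theta$, with $g$ continuous and of fixed dimension. A known regression function is handled by subtracting it and omitting $g$. Fix a level $\alpha$ and a kurtosis bound $\chi\ge1$. The test proceeds as follows.

1. Set aside one pilot point in each dyadic cube of side $h_n$. Let $\mathcal I$ index the remaining points.

2. For $i\in\mathcal I$, compute
$$\hat v_i=\min_\beta\sum_{l\notin\mathcal I}e^{-|x_i-x_l|/h_n}\big(Y_l-g(x_l)^\top\beta\big)^2 .$$
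If some $\hat v_i$ is zero, do not reject. Otherwise put $\hat v=(\sum_{i\in\mathcal I}1/\hat v_i)^{-1}$ and $w_{ib}=1/(\hat v_i+4^b\hat v)$ for $b=0,1,\dots$.

3. With $V$ running over the dyadic cubes of side $2^{-j}$, and the inner sums over $i\in\mathcal I$ with $x_i\in V$, compute
$$T_{jb}(\theta)=\sum_V\frac{\big\{\sum_iw_{ib}\big(Y_i-g(x_i)^\top\theta\big)\big\}^2}{\sum_iw_{ib}^2\big(Y_i-g(x_i)^\top\theta\big)^2}.$$

4. Reject if, for every $\theta$, there are integers $j,b\ge0$ such that
$$T_{jb}(\theta)>\alpha^{-1}(4\chi+3)\,2^{jp+j+1}(b+1)(b+2).$$

Each $T_{jb}$ is the unregularized Fisher ratio of a histogram kernel multiplied on both sides by the weights. For power, the model must be unable to reproduce the deviation on $Z$.

> **Assumption 4.** There is $c>0$ such that, for all $\beta$, the set $Z_\beta=\{z\in Z:|R(z)-g(z)^\top\beta|\ge c(1+|\beta|)\}$ satisfies $\mathcal N(Z_\beta,h)\ge ch^{-q}$ for $0<h\le1$.

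Without $g$, this follows from Assumption 1. For a fixed finite set or compact smooth surface, it holds if $R$ and the components of $g$ are linearly independent on $Z$.

**Theorem 4.** Suppose that Assumption 3 holds.

(i) Let $Y_i=g(x_i)^\top\theta_0+\varepsilon_i$, with independent centered errors satisfying $\mathbb E\varepsilon_i^4\le\chi(\mathbb E\varepsilon_i^2)^2<\infty$. Then the test rejects with probability at most $\alpha$.

(ii) Under (1) and Assumptions 1, 2 and 4, its power tends to one if $\delta_n\to0$ and $n\delta_n^2\Gamma(h_n)\to\infty$. For a regular design, the last condition is $\delta_n/\rho_n\to\infty$.

*Proof:* See Section A.5. □

Part (i) requires neither symmetry nor any structure in the variances. For the i.i.d. designs of Section 2.2, part (ii) gives $\rho_n$ up to a power of $\log n$.

## 6. Discussion

### 6.1. Weighted and Regularized Tests

Nonparametric estimates of inverse variance weights go back to Carroll (1982) and Robinson (1987). Tripathi & Kitamura (2003) obtain an optimality property for a smoothed empirical likelihood test, which weights in this way implicitly. Sang et al. (2026) derive minimax separation rates for a regression test whose regularizing operator uses the covariates alone. These results concern nondegenerate variances, for which weighting affects only constants. Here it affects the exponent, and the weighting built into KFDA recovers only part of the gain.

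### 6.2. Sparse Signals and Unequal Variances

Sums of squares are known to lose power against sparse signals; see Arias-Castro et al. (2011). This accounts for the factor $h^{-p/2}$ for a given histogram. It does not give Theorem 1, where the kernel is arbitrary and the quadratic form depends on the data. Gains from a few precise observations also appear in the estimation of a common mean with unknown variances (Compton & Valiant, 2024), where no covariate indicates which observations are precise.

### 6.3. Origins of the Tools

Conditioning a self-normalized statistic on absolute values is an idea of Efron (1969). Boot & Ligtenberg (2023) use it for null distributions with many moments. Lemma 4 is a column selection result in the tradition of Bourgain & Tzafriri (1987). Its proof adapts the barrier method of Batson et al. (2012), as used by Youssef (2014). Lemma 6 is related to the moment bounds of Giné et al. (1997). What is new here is the use of column selection to construct a variance function that a given kernel cannot resolve, together with the resulting rates.

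### 6.4. What Remains Open

Theorems 1 and 2 use the true parameter and the studentization (3). They do not treat estimated residuals or bootstrap critical values. For $q>0$, the unfavorable sets are of Cantor type, and we have not proved the KFDA bound for Gaussian errors or for smooth surfaces. The critical values in Section 5 are conservative and are intended to establish the rate.

## 7. Conclusion

When the variance vanishes, the studentized KFDA test can beat the parametric rate, but only to a limited extent. Under the conditions of Theorems 1 and 2, its best worst-case rate is $\rho_n^F$, and the improvement begins at $\kappa=3/4$. The data allow an improvement from $\kappa=1/2$ onward. Learning the kernel from pilot residuals closes this gap.

## References

Arias-Castro, E., Candès, E. J., & Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *The Annals of Statistics*, 39, 2533–2556.

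Batson, J., Spielman, D. A., & Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 1704–1721.

Boot, T., & Ligtenberg, J. W. (2023). Identification- and many instrument-robust inference via invariant moment conditions. arXiv:2303.07822.

Bourgain, J., & Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57, 137–224.

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *The Annals of Statistics*, 10, 1224–1233.

Compton, S., & Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. *ACM Symposium on Theory of Computing*.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, 75, 261–277.

Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society*, 17, 413–415.

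Efron, B. (1969). Student's t-test under symmetry conditions. *Journal of the American Statistical Association*, 64, 1278–1302.

Giné, E., Götze, F., & Mason, D. M. (1997). When is the Student t-statistic asymptotically standard normal? *The Annals of Probability*, 25, 1514–1531.

Guerre, E., & Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. *The Annals of Statistics*, 33, 840–870.

Harchaoui, Z., Bach, F., & Moulines, E. (2007). Testing for homogeneity with kernel Fisher discriminant analysis. *Advances in Neural Information Processing Systems*, 20.

Li, Y., & Song, X. (n.d.). Testing regression models with kernel Fisher discriminant analysis. Working paper.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica*, 55, 875–891.

Sang, S., Lin, S.-B., & Zhu, X. (2026). Spectral regularization for regression specification testing. arXiv:2611.41238.

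Tripathi, G., & Kitamura, Y. (2003). Testing conditional moment restrictions. *The Annals of Statistics*, 31, 2059–2095.

Youssef, P. (2014). A note on column subset selection. *International Mathematics Research Notices*, 2014, 6431–6447.

## Appendix A. Proofs

We write $\delta$ for $\delta_n$, and $Q^\circ$ for $Q$ with its diagonal set to zero.

### A.1 Proof of Lemma 1

*Proof:* The numerator of (3) is $e^\top Q^\circ e$. Its conditional mean is $\pi^\top Q^\circ\pi$, and its conditional variance is
$$4\sum_i(1-\pi_i^2)\{(Q\pi)_i-Q_{ii}\pi_i\}^2+2\sum_{i\ne j}Q_{ij}^2(1-\pi_i^2)(1-\pi_j^2).$$
By the triangle inequality and $4\pi_i^2(1-\pi_i^2)\le1$, the square root is at most $2|Q\pi|+\sqrt2\|Q\|_F$. The first claim follows from $|Q\pi|^2\le\|Q\|_F\,\pi^\top Q\pi$.

Next, $\mathbb E[\pi_iD_i]=\mathbb Ey_i=m_i$. If $|m_i|\ge\sigma_i$, the two inequalities follow from $|\pi_i|\le1$. Otherwise put $\mu=m_i/\sigma_i$. Symmetry of $f$ gives
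$$\mathbb E\Big[\pi_i^2\Big(1+\frac{D_i^2}{\sigma_i^2}\Big)\Big]=\int_0^\infty\frac{\{f(v-\mu)-f(v+\mu)\}^2}{f(v-\mu)+f(v+\mu)}(1+v^2)\,dv .$$
The fraction is at most $2\{\sqrt{f(v-\mu)}-\sqrt{f(v+\mu)}\}^2$. Write this difference as an integral of $(\sqrt f)'$ and apply the Cauchy–Schwarz inequality. Since $|\mu|<1$, Assumption 2 bounds the whole expression by $C\mu^2$. □

### A.2 Proof of Theorem 1

*Proof:* By Lemma 1 and Cantelli's inequality, applied conditionally, it suffices to show that $\Delta\to0$ in probability.

We first note that, for each fixed $c>0$,
$$\sup\big\{n\delta^2h^{p/2}\Gamma(h):\ \max(cn^{-1/p},\delta^{1/a})\le h\le1\big\}\to0.\tag{6}$$
If $\kappa\le3/4$, the supremum is $O(n\delta^2)$. If $\kappa>3/4$, then $h^{p/2}\Gamma(h)\asymp h^{3p/2-q-2a}$, and the supremum is at most
$$C\min\{n^{2\kappa-1/2}\delta^2,\ n\delta^{(3p-2q)/(2a)}\}.$$
In both cases it tends to zero because $\delta=o(\rho_n^F)$.

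**Part (i).** Put $W=K(K+I)^{-1}$ and $d=\operatorname{tr}W^2\le n$. In the notation of Lemma 3, $d=\mathsf d(K)$ and $\|Q\|_F^2=\mathsf d(K^{1/2}D^2K^{1/2})$.

Choose cubes $B_1,B_2$ at distance $2b_0>0$ on which $|R|$ is bounded away from zero. The two sets $E_j=\{i:\operatorname{dist}(x_i,B_j)\ge b_0\}$ cover all indices. By Lemma 3, after relabeling,
$$\mathsf d(K^{1/2}1_{E_1}K^{1/2})\ge d/8.$$

Apply Lemma 5 in $B_1$, with $h=c_1(1+d)^{-1/p}$ and $\bar h=\max(h,\delta^{1/a})$. The resulting set $Z$ satisfies Assumption 1. For large $n$ and $i\in E_1$, we have $D_i\ge u_0b_0^a/2$. Lemma 3 therefore gives
$$\|Q\|_F\ge c\sqrt d.\tag{7}$$

Suppose first that $d\le1/4$. Then $\|W\|\le1/2$, so $\|K\|\le2\|W\|\le2\sqrt d$. Since $Q\preceq DKD$, (7) yields
$$\Delta\le C\sum_i\pi_i^2D_i^2.\tag{8}$$
By Lemma 1, $\mathbb E\Delta\le Cn\delta^2\to0$.

Now suppose that $d>1/4$, so that $\|Q\|_F\ge ch^{-p/2}$. Put $t=u_0(c_0h)^a/2\le1$. We claim that
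$$\mathbb E[\pi^\top Q\pi]\le C\sum_i\frac{\delta^2}{\sigma_i^2+\delta^2+t^2}.\tag{9}$$

If $\max_i|m_i|>t$, then $\delta\ge ct$, and (9) follows from $Q\preceq I$ and Lemma 1. Otherwise $D_i\ge u_0\sigma_i-t\ge t$ outside the set $S$ of Lemma 5. Lemma 2 then bounds $\pi^\top Q\pi$ by $3\sum_i\min(\pi_i^2,\pi_i^2D_i^2/t^2)$, and Lemma 1 again gives (9).

By Lemma 5, the right side of (9) is at most $Cn\delta^2\Gamma(\bar h)$. Hence $\mathbb E\Delta\le Cn\delta^2\bar h^{p/2}\Gamma(\bar h)$, which tends to zero by (6).

**Part (ii).** Let $U_i$ be independent copies of $|N(0,1)|$, independent of $z$. Generate $D_i$ from $U_i$ by the quantile coupling, and then generate the signs. The variable $|m_i+\sigma_iu_i|$ is stochastically between $\sigma_i|u_i|$ and $\sigma_i|u_i|+|m_i|$. Thus $D_i'=D_i/U_i$ satisfies
$$\sigma_i\le D_i'\le\sigma_i+|m_i|/U_i.$$

Call $i$ *ordinary* if $|m_i|\le\sigma_i$. For an ordinary index, $D_i'\le C\sigma_i$. This follows from the last display when $U_i\ge1$. When $U_i<1$, it follows because $D_i/\sigma_i\le2$ and the density of $D_i/\sigma_i$ is bounded below on $[0,2]$. Since $\pi_i=\tanh(m_iD_i/\sigma_i^2)$, an ordinary index also satisfies $|\pi_i|\le CU_i|m_i|/\sigma_i$.

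For the other indices, put $\vartheta=\min\{p/(2a),2/3\}$ and
$$\Xi=\sum_{i\text{ not ordinary}}D_i'^{\,\vartheta}.$$
A given index fails to be ordinary with probability at most $C\delta^{p/a}$, and in that case $D_i'\le C\delta(1+1/U_i)$. As $\vartheta<1$, we obtain $\mathbb E\Xi\le Cn\delta^{p/a+\vartheta}$. The exponent of $\delta$ equals $3p/(2a)$ if $a\ge3p/4$, and exceeds 2 otherwise. For $q=0$ we have $\rho_n^F=\min\{n^{-1/2},n^{-2a/(3p)}\}$, so $\Xi=o_p(1)$.

Let $U=\operatorname{diag}(U_i)$ and $K'=UKU$, so that $DKD=D'K'D'$. Define $W$ and $d$ from $K'$; they are independent of $z$. Fix $\epsilon\in(0,1)$, and put $h=\epsilon(1+d)^{-1/p}$ and $S=\{i:|x_i-z|\le h\}$. Given $U$, each of the following events fails with probability at most $C\epsilon^p$.

- $\|W1_S\|\le1/2$. Indeed, the conditional mean of $\operatorname{tr}(W1_SW)$ is at most $Ch^pd$.
- $\mathsf d(K'^{1/2}1_{E(z)}K'^{1/2})\ge d/8$, where $E(z)=\{i:|x_i-z|>\epsilon\}$. If $|z-z'|>2\epsilon$, then $E(z)$ and $E(z')$ cover all indices. By Lemma 3, the exceptional values of $z$ therefore form a set of diameter at most $2\epsilon$.

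Work on both events, and let constants depend on $\epsilon$. Since $D_i'\ge\sigma_i$, (7) holds. If $d\le1/4$, the argument for (8), applied to $K'$ and $D'$, gives
$$\Delta\le C\Big(\delta^2\sum_iU_i^2+\Xi^{2/\vartheta}\Big)=o_p(1).$$
If $d>1/4$, Lemma 2 with $t=h^a$ gives
$$\Delta\le Ch^{p/2}\sum_i\frac{\pi_i^2D_i'^2}{D_i'^2+h^{2a}}\le Ch^{p/2}\sum_i\frac{U_i^2\delta^2}{\sigma_i^2+\delta^2+h^{2a}}+C\,\Xi .$$
For indices that are not ordinary, we bounded the fraction by $(D_i'/h^a)^\vartheta$ and used $a\vartheta\le p/2$.

Given $U$, the first term on the right has mean at most $C\delta^2\bar h^{p/2}\Gamma(\bar h)\sum_iU_i^2$, where $\bar h=\max(h,\delta^{1/a})$. This is $o_p(1)$ by (6). Letting $\epsilon\to0$ completes the proof. □

### A.3 Proof of Theorem 2

*Proof:* In both parts we choose a dyadic $h\to0$ with $h^a\ge\delta$ and $h/h_n\to\infty$. Put
$$M=nh^{p-q}\to\infty,\qquad \mathcal S=M\delta^2h^{-2a}.$$

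**The signal.** There are of order $h^{-q}$ dyadic cubes of side $h$ that meet $Z$. For large $n$, $R$ has constant sign on each of them and $|R|\ge1/(2A)$ there.

In (i), take $\gamma_n=h^{p+2a}$, and let $\varphi=\operatorname{sgn}R$ on these cubes and $\varphi=0$ elsewhere. Then $\|\varphi\|_{\mathcal H}^2\le Ch^{-q}$.

In (ii), take $h\asymp\gamma_n^{1/(2a+2s)}$. Multiply the same $\varphi$, on each cube, by a rescaled smooth bump with values in $[0,1]$ that is supported inside the cube and equals one on its central half. Then $\|\varphi\|_{\mathcal H}^2\le Ch^{p-q-2s}$.

In both cases the denominator in (4) has mean at most $CMh^{2a}$. By Lemma 1, $\sum_i\pi_iD_i\varphi(x_i)$ has mean at least $cM\delta$ and variance at most $CM\delta^2$. Hence $\pi^\top Q\pi\gtrsim_p\mathcal S$. By Lemma 1 and Chebyshev's inequality, $\hat T_n\to\infty$ in probability once we show that
$$\|Q\|_F=o_p(\mathcal S),\qquad \sum_iQ_{ii}\pi_i^2=o_p(\mathcal S).\tag{10}$$

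**Part (i).** If $\kappa>3/4$, take $h\asymp\max(\delta^{1/a},L_nh_n)$ with $L_n\to\infty$ slowly. If $\kappa\le3/4$, let $h\to0$ slowly, with $h\ge\max(\delta^{1/a},1/\log n)$. Since $\delta/\rho_n^F\to\infty$, either choice can be made so that
$$\mathcal Sh^{p/2}=n\delta^2h^{3p/2-q-2a}\to\infty.$$
The matrix $Q$ has rank at most $h^{-p}$ and norm at most one. This gives the first part of (10).

Let $N=nh^p\to\infty$. We have $Q_{ii}=y_i^2/(\sum_ly_l^2+Nh^{2a})$, where $l$ runs over the cube of $x_i$. We claim that
$$\mathbb E\Big(\sum_{l\ne i}y_l^2+Nh^{2a}\Big)^{-1}\le\frac C{N(r_i+h)^{2a}}.$$
This is immediate if $r_i\le2h$. Otherwise all $\sigma_l$ in the cube are of order $r_i^a$. Form of order $N$ disjoint triples from its other points. Because $f$ is bounded, the reciprocal of the sum of squares over a triple has mean at most $Cr_i^{-2a}$. The inequality between harmonic and arithmetic means proves the claim.

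Independence, Lemma 1 and (2) now give
$$\mathbb E\sum_iQ_{ii}\pi_i^2\le Cn\delta^2\Gamma(h)/N.$$
For $\kappa>3/4$ this is $O(\mathcal S/N)$. For $\kappa\le3/4$ it is $o(\mathcal S)$ because $h\ge1/\log n$.

**Part (ii).** Let $t\ge h_n$ be dyadic. Suppose that $\varphi$ is orthogonal in $L^2$ to the polynomials of degree less than $s$ on each dyadic cube $V$ of side $t$. The Sobolev and Poincaré inequalities give $\sup_V\varphi^2\le Ct^{2s-p}\|\varphi\|_{H^s(V)}^2$. Hence
$$n^{-1}\sum_i\varphi(x_i)^2\le Ct^{2s}\|\varphi\|_{\mathcal H}^2$$
on a subspace of codimension at most $Ct^{-p}$. As the design is regular, the $l$th eigenvalue of $\gamma_nK$ is at most $Cl^{-2s/p}$.

The map $H\mapsto\operatorname{tr}H(H+I)^{-1}$ is concave and increasing, and $\mathbb ED^2\preceq CI$. Therefore $\mathbb E\|Q\|_F^2\le\mathbb E\operatorname{tr}Q\le C\gamma_n^{-p/(2s)}$. The condition on $\epsilon$ ensures that
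$$\mathcal S\gamma_n^{p/(4s)}\asymp n\delta^2h^{-2p\{\kappa-3/4-a/(4s)\}}\to\infty.$$
Finally, $Q_{ii}\le D_i^2K_{ii}$, so Lemma 1 gives $\mathbb E\sum_iQ_{ii}\pi_i^2\le C\delta^2/\gamma_n\to0$. This proves (10).

**The level.** Set the deviation to zero. The $t$-neighborhood of $Z$ has volume $O(t^{p-q})$, so some dyadic cube of fixed size stays a fixed distance from $Z$. For any fixed $L$, take $L$ disjoint dyadic subcubes of it. Let $\varphi_1,\dots,\varphi_L$ be their indicators in (i) and bumps supported in them in (ii).

Then $\gamma_n\|\varphi_l\|_{\mathcal H}^2\to0$, while $n^{-1}\sum_iD_i^2\varphi_l(x_i)^2$ is bounded away from zero with probability tending to one. By the min–max principle, $L$ eigenvalues of $Q$ tend to one in probability. Thus $\|Q\|_F\to\infty$ in probability, whereas $\|Q^\circ\|\le1$.

Given $D$, the signs are independent and fair. For such signs and symmetric matrices $H_n$ with zero diagonal, $e^\top H_ne/(\sqrt2\|H_n\|_F)$ converges to $N(0,1)$ if $\|H_n\|/\|H_n\|_F\to0$ (de Jong, 1987). Apply this to $Q^\circ$ when $\|Q^\circ\|_F\ge\|Q\|_F^{1/2}$, noting that $\|Q^\circ\|_F\le\|Q\|_F$. In the remaining case, the conditional variance of $\hat T_n$ is at most $1/\|Q\|_F$. The level bound follows. □

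### A.4 Proof of Theorem 3

*Proof:* Apply Lemma 5 with $W=I$ and $\bar h=h\asymp n^{-1/p}$, in a cube where $|R|$ is bounded away from zero. The inequality $\|1_S\|\le1/2$ forces $S$ to be empty. Thus $r_i>c_0h$ for every $i$, and
$$\sum_i m_i^2/\sigma_i^2\le Cn\delta^2\Gamma(h)\asymp\delta^2/\rho_n^2\to0.$$
Since $f$ has finite Fisher information, the squared Hellinger distance between the two product laws is at most a constant times this sum. □

### A.5 Proof of Theorem 4

*Proof:* **Part (i).** Condition on the pilot responses. Lemma 6 gives $\mathbb ET_{jb}(\theta_0)\le(4\chi+3)2^{jp}$. Apply Markov's inequality and sum over $j$ and $b$, using $\sum_j2^{-j-1}=\sum_b\{(b+1)(b+2)\}^{-1}=1$.

**Part (ii).** Sums over $i$ are restricted to $\mathcal I$. This set contains at least half the points of each cube of side $h_n$, so (2) still holds. Define
$$\bar\sigma_i=(r_i+h_n)^a,\qquad s_i^2=\bar\sigma_i^2+\delta^2,\qquad \Lambda=\delta^2\sum_i\bar\sigma_i^{-2},\qquad F=\delta^2\sum_is_i^{-2}.$$

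By hypothesis, $\Lambda\to\infty$. With $\omega=\delta^{1/a}/h_n$, we have $\Lambda\le(1+\omega^{2a})F$. If $\omega\ge1$, the points within $\delta^{1/a}$ of one point of $Z$ show that $F\ge c\omega^p$. Hence
$$F\to\infty,\qquad \log\Lambda=O(\log F).\tag{11}$$

*Step 1: the variance estimates.* We show that
$$\mathbb E\hat v_i\le Cs_i^2,\qquad \mathbb E\hat v_i^{-2}\le C\bar\sigma_i^{-4}.\tag{12}$$
For the first bound, take $\beta=\theta_0$ and use $\sigma_l\le C\bar\sigma_i(1+|x_i-x_l|/h_n)^a$.

For the second, there are at least $cL^p$ pilot points within $Lh_n$ of $x_i$. At most $CL^q$ of them lie within $h_n$ of $Z$. For a large fixed $L$, we can therefore choose five disjoint groups of $\dim g+1$ such points with $r_l\ge h_n$. These points have $\sigma_l\ge c\bar\sigma_i$.

In each group, take a unit vector orthogonal to the columns of $g$, and let $\xi_j$ be its inner product with the responses. The five variables $\xi_j$ are independent, with densities bounded by $C/\bar\sigma_i$, and $\hat v_i\ge e^{-L}\sum_j\xi_j^2$. Since $|\xi|^{-4}$ is locally integrable in $\mathbb R^5$, (12) follows.

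*Step 2: the weights.* Put $w_i^0=1/(\hat v_i+\delta^2)$. By (12), $\mathbb E(1/w_i^0)\le Cs_i^2$ and $\mathbb E(w_i^0)^2\le Cs_i^{-4}$. For any $G\subset\mathcal I$,
$$\Big(\sum_{i\in G}s_i^{-2}\Big)^2\le\sum_{i\in G}w_i^0\cdot\sum_{i\in\mathcal I}\frac{s_i^{-4}}{w_i^0},$$
and the last sum is $O_p(F/\delta^2)$. Consequently, for each fixed $c>0$,
$$\delta^2\sum_{i\in G}w_i^0\gtrsim_pF\quad\text{uniformly over }G\text{ with }\delta^2\sum_{i\in G}s_i^{-2}\ge cF.\tag{13}$$

Taking $G=\mathcal I$ shows that $\delta^2/\hat v\to\infty$ in probability, and (12) shows that $\delta^2/\hat v=O_p(\Lambda)$. With probability tending to one, there is therefore an integer $b\ge0$ with $\delta^2\le4^b\hat v<4\delta^2$. It depends only on the pilot responses, and $b=O_p(\log F)$ by (11). The weights $w_i=w_{ib}$ lie between $w_i^0/4$ and $w_i^0$.

*Step 3: a cube for each parameter value.* The functions $(R-g^\top\beta)/(1+|\beta|)$ are uniformly bounded and equicontinuous. Fix $j$ so large that, for every $\beta$, this function has constant sign and is bounded away from zero on each cube of side $2^{-j}$ that meets $Z_\beta$.

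Put $\bar h=\max(h_n,\delta^{1/a})\to0$. We have
$$s_i^{-2}\ge c\sum_{j\le l\le\log_2(1/\bar h)}2^{2al}\,\mathbf 1\{x_i\text{ lies in a dyadic cube of side }2^{-l}\text{ meeting }Z_\beta\}.$$
By Assumptions 3 and 4, the cubes of side $2^{-j}$ that meet $Z_\beta$ thus contribute at least $cn\Gamma(\bar h)$ to $\sum_is_i^{-2}$. By (2), one of them, say $V_\beta$, satisfies the condition in (13).

*Step 4: rejection.* Write an arbitrary parameter as $\theta=\theta_0+\delta\beta$. Its residuals are
$$y_i(\theta)=\delta\{R(x_i)-g(x_i)^\top\beta\}+\sigma_iu_i.$$
The weights are independent of $(u_i)_{i\in\mathcal I}$. Hence $\sum_{x_i\in V}w_i\sigma_iu_i=O_p(\sqrt F/\delta)$ for each of the finitely many cubes $V$ of side $2^{-j}$. Together with (13), this gives, uniformly in $\beta$,
$$\Big|\sum_{x_i\in V_\beta}w_iy_i(\theta)\Big|\gtrsim_p(1+|\beta|)\frac F\delta .$$
Also,
$$\sum_iw_i^2y_i(\theta)^2\le C(1+|\beta|)^2\sum_iw_i^2(\delta^2+\sigma_i^2u_i^2)=(1+|\beta|)^2O_p(F/\delta^2).$$
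Thus $\inf_\theta T_{jb}(\theta)\gtrsim_pF$, while the critical value for this pair $(j,b)$ is $O_p(\log^2F)$. □

## Appendix B. Auxiliary Lemmas

### B.1 Results on Matrices

**Lemma 2.** Let $K\succeq0$ and $W=K(K+I)^{-1}$, and suppose that $\|W1_S\|\le1/2$. Let $D$ be diagonal and nonnegative, with $D_i\ge t$ for $i\notin S$, where $0<t\le1$. Then $Q=DKD(DKD+I)^{-1}$ satisfies
$$\pi^\top Q\pi\le3\sum_i\frac{\pi_i^2D_i^2}{D_i^2+t^2}\qquad\text{for all }\pi\in\mathbb R^n.$$

*Proof:* Let $v\in\mathbb R^n$ and $\phi=K^{1/2}v=W^{1/2}(I+K)^{1/2}v$. Since $\|1_SW^{1/2}\|^2=\|1_SW1_S\|\le1/2$, we have $|1_S\phi|^2\le(|\phi|^2+|v|^2)/2$. Equivalently, $|\phi|^2\le2|1_{S^c}\phi|^2+|v|^2$. Hence $t^2|\phi|^2\le2(|D\phi|^2+|v|^2)$, and
$$|D\phi|^2+|v|^2\ge\tfrac13\sum_i(D_i^2+t^2)\phi_i^2.$$
Insert this in the identity $\pi^\top Q\pi=\sup_v\{2\pi^\top D\phi-|D\phi|^2-|v|^2\}$, and maximize over each $\phi_i$ separately. □

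**Lemma 3.** For $H\succeq0$, let $\mathsf d(H)=\operatorname{tr}\{H^2(H+I)^{-2}\}$. Then $\mathsf d$ is increasing, $\mathsf d(cH)\ge c^2\mathsf d(H)$ for $0\le c\le1$, and
$$\mathsf d(H_1+H_2)\le4\mathsf d(H_1)+4\mathsf d(H_2).$$

*Proof:* The function $\lambda/(1+\lambda)$ is increasing, concave and zero at zero. This gives the first two claims. For the third, use its subadditivity and Weyl's inequality
$$\lambda_{2l}(H_1+H_2)\le\lambda_{2l-1}(H_1+H_2)\le\lambda_l(H_1)+\lambda_l(H_2).\qquad\square$$

**Lemma 4.** Let $H_1,\dots,H_N\succeq0$ satisfy $H=\sum_lH_l\preceq I$ and $\operatorname{tr}H_l\le1/32$. Some subfamily of at least $N/80$ of these matrices has a sum of norm at most $1/4$.

*Proof:* The case $H=0$ is trivial, and one matrix suffices if $N<80$. Otherwise we select matrices one at a time. After $j$ steps, their sum $P$ and the barrier $b=1/8+5j/N$ will satisfy
$$P\prec bI,\qquad \operatorname{tr}\{H(bI-P)^{-1}\}\le N/4.$$
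This holds for $j=0$.

Suppose it holds for some $j\le N/2$. Put $b'=b+5/N$, $G=(b'I-P)^{-1}$ and $\zeta=(5/N)\operatorname{tr}(HG^2)>0$. Since $(bI-P)^{-1}-G\succeq(5/N)G^2$, we have $\operatorname{tr}(HG)+\zeta\le N/4$. Moreover,
$$\sum_l\{\operatorname{tr}(H_lG)+\operatorname{tr}(H_lG^2)/\zeta\}\le N/4+N/5<N/2.$$
Some unselected index $l$ therefore has a summand less than one. In particular $\|G^{1/2}H_lG^{1/2}\|\le\operatorname{tr}(H_lG)<1$, so $P+H_l\prec b'I$ and
$$(b'I-P-H_l)^{-1}\preceq G+\frac{GH_lG}{1-\operatorname{tr}(H_lG)}.$$
Because $H\preceq I$, the trace of the right side against $H$ is at most $\operatorname{tr}(HG)+\zeta\le N/4$. This completes the induction. After $\lfloor N/40\rfloor\ge N/80$ steps, the barrier is still at most $1/4$. □

### B.2 Construction of the Zero Set

**Lemma 5.** Fix a cube $B\subset[0,1]^p$. There are $c_0,c_1\in(0,1)$ and $A_0$, depending only on $B$, $p$ and $q$, with the following property. Take any design and any matrix $0\preceq W\preceq I$. Put $h=c_1(1+\operatorname{tr}W^2)^{-1/p}$, and let $\bar h\in[h,1]$. Then there is a $q$-set $Z\subset B$ with constant $A_0$ such that, with $S=\{i:r_i\le c_0h\}$,
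$$\|W1_S\|\le\tfrac12,\qquad \sum_i(r_i+\bar h)^{-2a}\le Cn\Gamma(\bar h).$$
The constant $C$ depends only on $B$, $p$, $q$ and $a$.

*Proof:* Let $B$ have side $2\ell$. For $q>0$, put $\varrho=2^{-p/q}<1/2$. Let $\mathcal C$ be the $p$-fold product of the Cantor set in $[0,\ell]$ that retains two end intervals of relative length $\varrho$ at each step. For $q=0$, put $\mathcal C=\{0\}$ and $\varrho=0$. In both cases $\mathcal C$ is a $q$-set, and its natural probability measure gives mass at most $Ct^q$ to any cube of side $t$.

Let $\tau$ be uniform on the lower corner subcube of $B$ of side $\ell$, so that $\tau+\mathcal C\subset B$. Set $c_0=1/2-\varrho$, and define $c_1$ by $(2c_1/\ell)^p=1/256$.

Split $\tau+\mathcal C$ into the $N$ pieces of the first generation with diameter at most $h$. There is one piece if $q=0$. Distinct pieces are more than $2c_0h$ apart. The sets $S_l$ of indices with $x_i$ within $c_0h$ of the $l$th piece are therefore disjoint, and the matrices $H_l=W1_{S_l}W$ satisfy $\sum_lH_l\preceq I$.

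Each index belongs to $S_l$ with probability at most $(2h/\ell)^p$. Hence $\mathbb E\operatorname{tr}H_l\le1/256$. Call a piece *light* if $\operatorname{tr}H_l\le1/32$. Two applications of Markov's inequality show that at least half the pieces are light with probability at least $3/4$.

Also, $\mathbb P\{\operatorname{dist}(x_i,\tau+\mathcal C)\le t\}\le Ct^{p-q}$ for $t\le1$. Summing over dyadic $t$ and applying Markov's inequality gives, with probability at least $1/2$,
$$\sum_i\{\operatorname{dist}(x_i,\tau+\mathcal C)+\bar h\}^{-2a}\le Cn\Gamma(\bar h).$$

Fix $\tau$ for which both events occur. Apply Lemma 4 to the light pieces, and let $Z$ be the union of the selected pieces. Then $\|W1_S\|^2=\|W1_SW\|\le1/4$. The bound on the sum and the upper covering bound pass from $\tau+\mathcal C$ to its subset $Z$. Finally, $Z$ contains at least $N/160$ pieces, so it has measure at least $1/160$. This implies $\mathcal N(Z,t)\ge ct^{-q}$ for all $t\le1$. □

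### B.3 A Bound for Self-Normalized Sums

**Lemma 6.** Let $\xi_1,\dots,\xi_N$ be independent and centered, with $\mathbb E\xi_i^4\le\chi(\mathbb E\xi_i^2)^2<\infty$ and $\chi\ge1$. Then $T=(\sum_i\xi_i)^2/\sum_i\xi_i^2$ satisfies $\mathbb ET\le4\chi+3$.

*Proof:* Let $\xi$ be one such variable, with variance $v$, and put $\psi=\xi/(1+\xi^2)$. Since $\mathbb E\xi=0$, we have $\mathbb E\psi=-\mathbb E(\psi\xi^2)$. Thus $(\mathbb E\psi)^2\le\min(1,\chi v^2)\,\mathbb E\psi^2$. The Cauchy–Schwarz inequality also gives $\mathbb E\{\xi^2/(1+\xi^2)\}\ge v/(1+\chi v)$. As $\min(1,\chi v^2)\le2\chi v/(1+\chi v)$,
$$(\mathbb E\psi)^2\le2\chi\,\mathbb E\psi^2\ \mathbb E\frac{\xi^2}{1+\xi^2}.\tag{14}$$

Write $\Omega=\sum_i\xi_i^2$ and $\Xi_i=\sum_{l\ne i}\xi_l$. Then $T\le1+\sum_i\xi_i\Xi_i/\Omega$. Condition on all variables except $\xi_i$, and apply (14) to $\xi_i/(\sum_{l\ne i}\xi_l^2)^{1/2}$. If this denominator is zero, the $i$th term vanishes. A further application of the Cauchy–Schwarz inequality gives
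$$\mathbb ET-1\le\sqrt{2\chi}\,\Big(\mathbb E\sum_i\frac{\xi_i^2\Xi_i^2}{\Omega^2}\Big)^{1/2}\Big(\mathbb E\sum_i\frac{\xi_i^2}{\Omega}\Big)^{1/2}\le2\sqrt{\chi(\mathbb ET+1)},$$
where we used $\Xi_i^2/\Omega\le2T+2$. The right side is at most $(\mathbb ET+1)/2+2\chi$. Since $T\le N$, rearranging proves the claim. □
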